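\documentclass{amsart}
\usepackage{amssymb,mathtools,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\SL}{\mathfrak{sl}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title[Flag manifolds and periodic stability]{Flag manifolds and the limits of the periodic stability criterion for linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
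Using a Poincar\'e-Bendixson theorem, Bochi and Morris showed that periodic asymptotic stability implies uniform exponential stability for continuous-time linear switched systems on $\R^3$ and $\C^2$. We determine every Lie algebra of real matrices containing the identity in which this implication holds for all finite tuples. It holds if and only if the flag manifold attached to each vertex of the weight polytope is a point, a circle, a $2$-sphere or a real projective plane. No irreducibility is assumed, and in every other case at most eight matrices suffice for a counterexample. In particular, the implication fails for a tuple of six complex $3\times 3$ matrices and for a tuple of six quaternionic $2\times 2$ matrices.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and motivation}

Let $\A=(A_1,\ldots,A_N)$ be a tuple of real $d\times d$ matrices. A \emph{switching law} is a measurable function $u=(u_1,\ldots,u_N)$ of time with $u_j\geq 0$ and $\sum_j u_j=1$. The \emph{linear switched system} defined by $\A$ is the family of equations
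\begin{equation}\label{eq:system}
\dot v(t)=A_{u(t)}v(t),\qquad A_u\coloneqq\sum_j u_jA_j,
\end{equation}
and we write $\Phi_u(t,s)$ for the transition matrix from time $s$ to time $t$. The system is \emph{Lyapunov stable} if $\|\Phi_u(t,0)\|$ is bounded over all $u$ and $t\geq0$. It is \emph{globally uniformly exponentially stable} (GUES) if the rate
\[\Lambda(\A)\coloneqq\lim_{t\to\infty}\frac1t\log\sup_u\|\Phi_u(t,0)\|\]
is negative. It is \emph{periodically asymptotically stable} (PAS) if $\Phi_u(t,0)\to0$ for every periodic $u$, constant laws included.

Shorten, Wirth, Mason, Wulff and King \cite{SWMWK} asked whether PAS implies GUES. The discrete-time version of this question is the finiteness conjecture of Lagarias and Wang \cite{LW}, which already fails in dimension two \cite{BoMa}. In continuous time, Bochi and Morris \cite{BM} proved the implication for real systems of dimension at most three, as had been announced by Pyatnitskiy and Rapoport \cite{PR}, and also for complex systems of dimension two. Morris \cite{Mo} gave a counterexample on $\R^2\otimes\R^2$.

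Both $\C^2$ and $\R^2\otimes\R^2$ have real dimension four, so dimension alone does not describe the reach of the positive results. They depend on the algebraic structure of the matrices, which allows trajectories to be followed on a surface. For a different stability criterion the effect of such structure is well understood: Agrachev and Liberzon \cite{AL} showed that Hurwitz matrices which generate a Lie algebra with compact Levi factor define a GUES system, and that this condition on the algebra cannot be weakened. We consider the corresponding problem for periodic laws.

\begin{question}\label{qu:main}
For which Lie algebras $\g\subseteq M_d(\R)$ containing the identity is every PAS system with matrices in $\g$ also GUES?
\end{question}

The identity is included so that a system can be moved to the boundary of stability. Without it the question may be vacuous, since traceless matrices never define a PAS system.

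We answer Question~\ref{qu:main} in Theorem~\ref{th:main}. Each composition factor of $\R^d$ has an associated flag manifold. For the three families just mentioned these are $\R\mathrm{P}^2$, $\C\mathrm{P}^1=S^2$ and the torus. We show that PAS implies GUES in $\g$ exactly when every factor which can dominate the growth has a flag manifold homeomorphic to a subset of $S^2$ or $\R\mathrm{P}^2$. This is the hypothesis of the Poincar\'e-Bendixson theorem \cite[Theorem 2.4]{BM}, so that theorem accounts for every such Lie algebra in which the implication is true.

The main task is to construct counterexamples. The construction in \cite{Mo} runs two planar systems at incommensurable speeds, and so needs two commuting copies of $\SL_2(\R)$. These do not exist in $\SL_3(\C)$, in $\SL_3(\R)$, or in any simple algebra of real rank one. In particular complex dimension three, which lies between the positive result on $\C^2$ and the complexification of Morris's example, is not decided by \cite{BM,Mo}.

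Our construction is local instead. We perturb a single diagonalisable matrix in six or eight ways, using only three directions at its attracting fixed point in projective space. The perturbations are chosen so that the most unstable laws must travel around a graph with two cycles, and are therefore coded by binary sequences. A second-order calculation shows that periodic most unstable laws have balanced codes. If such a law always existed, then the frequency with which it used the second cycle would be a continuous, rational-valued and non-constant function on a connected set of parameters, which is impossible.

Balanced sequences are the mechanism behind the discrete-time counterexamples of Bousch and Mairesse \cite{BoMa} and their successors \cite{BTV,HMST}, and our last step follows that tradition. The exchange inequality \eqref{eq:exchange} below is a form of the cross-ratio inequality of Bochi and Rams \cite{BR}. Long dwell times have also been used by Shevchenko, Liu and Liu \cite{SLL} to imitate discrete-time systems in a space of twice the dimension. In our setting the algebra is prescribed, and we must control the interaction between all of the optimal dwell times.

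Section~\ref{se:core} contains the construction and the classification. Section~\ref{se:app} draws consequences for specific classes of systems, and \S\ref{se:future} records what remains open.

\section{A classification theorem for matrix Lie algebras}\label{se:core}

\subsection{Principal definitions and results}\label{ss:defs}

\begin{definition}
A Lie algebra $\g\subseteq M_d(\R)$ has the \emph{finiteness property} if every finite tuple in $\g$ which defines a PAS system defines a GUES system.
\end{definition}

Suppose that $I\in\g$, and let $V_1,\ldots,V_r$ be the composition factors of the $\g$-module $\R^d$. A block triangular system is PAS if and only if its diagonal blocks are, as one sees from the eigenvalues of monodromy matrices. The same holds for GUES, by variation of constants. We may therefore replace $\g$ with its image acting on $V_1\oplus\cdots\oplus V_r$, and we use the following standard structure theory \cite{Ja,Kn}.

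This image decomposes into commuting ideals $\mathfrak z\oplus\mathfrak k_0\oplus\s$, where $\mathfrak z$ is the centre, $\mathfrak k_0$ is compact semisimple, and $\s$ is a sum of noncompact simple ideals. Fix a Cartan decomposition $\s=\mathfrak k\oplus\mathfrak p$, a maximal abelian subspace $\mathfrak a\subseteq\mathfrak p$, and a system of positive restricted roots $\alpha$, with root spaces $\g_\alpha$. Let $\mathcal C\subseteq\mathfrak a\oplus\mathfrak z$ be the open cone on which every positive root is positive.

By Schur's lemma and the unitary trick, each $V_m$ has an inner product for which $\mathfrak k_0\oplus\mathfrak k$ is skew-symmetric, $\mathfrak p$ is symmetric, and each element of $\mathfrak z$ is a real scalar plus a skew-symmetric map. Let $\chi_m$ be the highest weight of $\mathfrak a$ on $V_m$, extended to $\mathfrak z$ by this real scalar. By the $KAK$ decomposition, for each transition matrix $\Phi$ there is $Y\in\overline{\mathcal C}$ such that
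\begin{equation}\label{eq:cartan}
\|\Phi|_{V_m}\|=e^{\chi_m(Y)}\qquad(m=1,\ldots,r).
\end{equation}
The $\mathfrak z$-component of $Y$ is the integral of the $\mathfrak z$-component of $A_{u(t)}$. Its $\mathfrak a$-component is the Cartan projection of the transition matrix generated by the $\s$-component of $A_{u(t)}$.

\begin{definition}
The \emph{flag manifold} of $V_m$ is the orbit of its highest weight space, in the Grassmannian of $V_m$, under the group generated by $\exp\g$. The factor $V_m$ is \emph{exposed} if there is $Z\in\mathcal C$ with $\chi_m(Z)>\chi_{m'}(Z)$ whenever $\chi_{m'}\neq\chi_m$.
\end{definition}

Equivalently, $V_m$ is exposed when $\chi_m$ is a vertex of the \emph{weight polytope}, the convex hull of all weights of all factors. If $\g$ acts irreducibly then its only factor is exposed.

\begin{theorem}\label{th:main}
Let $\g\subseteq M_d(\R)$ be a Lie algebra containing $I$. Then $\g$ has the finiteness property if and only if the flag manifold of every exposed composition factor is a point, $S^1$, $S^2$ or $\R\mathrm{P}^2$. If this condition fails, then some tuple of at most eight elements of $\g$ defines a system which is PAS but not GUES.
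\end{theorem}

All flag manifolds of dimension at least three are handled by the following statement, which involves no Lie theory. We write $\mathbf e_l$ for the standard basis vectors of $\R^n$.

\begin{theorem}\label{th:local}
Let $n\geq3$ and $D=\diag(d_1,\ldots,d_n)$, where $d_1=1\leq d_l$ for all $l$. Suppose that either \textup{(I)} $d_2=1$, or \textup{(II)} $d_l>1$ for all $l\geq2$. Put $N=6$ in case \textup{(I)} and $N=8$ in case \textup{(II)}. Consider matrices of size $1+n$ of the form
\[Z=\begin{pmatrix}0&0\\0&-D\end{pmatrix},\quad
X_l^-=\begin{pmatrix}0&0\\ \mathbf e_l&*\end{pmatrix},\quad
X_l^+=\begin{pmatrix}0&\mathbf e_l^{\mathsf T}\\0&*\end{pmatrix}\qquad(l=1,2,3),\]
where the starred blocks are arbitrary. Then there are $A_1,\ldots,A_N$ whose switched system is Lyapunov stable and PAS but not GUES, and such that each $A_j-Z$ is a linear combination of $I$ and the $X_l^\pm$ with arbitrarily small coefficients.
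\end{theorem}

The finite data used in the construction are described in \S\ref{ss:templates} and turned into matrices in \S\ref{ss:family}. The rest of the section proceeds as follows:
\begin{center}
Proposition~\ref{pr:graph} $\Longrightarrow$ Proposition~\ref{pr:balance} $\Longrightarrow$ Theorem~\ref{th:local} $\Longrightarrow$ Theorem~\ref{th:main}.
\end{center}

\subsection{Two templates}\label{ss:templates}

Fix the data of Theorem~\ref{th:local}, and let $E$ be the orthogonal projection onto $\ker(D-I)$. Let $\mathcal G$ be the directed graph on $\{1,\ldots,N\}$ formed by
\[\text{cycle }0\colon\ 1\to2\to3\to4\to1,\qquad
\text{cycle }1\colon\ 1\to2\to5\to\cdots\to N\to1.\]
It is strongly connected, has no pair of opposite edges, and has no triangle even when directions are ignored.

\begin{definition}\label{de:template}
A \emph{template} consists of vectors $a_j,b_j\in\R^3\times\{0\}\subseteq\R^n$ for $1\leq j\leq N$, where $a_j$ depends continuously on a parameter $\eps\in[0,1]$ and $b_j$ is constant, with the following three properties.
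\begin{enumerate}[(i)]
\item The coordinates are partitioned into blocks $\nu$, on each of which $D$ is a scalar $d_\nu$. There are constants $h_j^\nu$ such that, for every $\eps$, the numbers
\[\sigma^\nu_{ij}\coloneqq h_i^\nu-h_j^\nu-b_j^\nu\cdot(a_i^\nu-a_j^\nu)\]
are non-negative, and vanish for all $\nu$ exactly when $i=j$ or $i\to j$. Here $a_j^\nu,b_j^\nu$ are the components in the block $\nu$.
\item Each edge $i\to j$ carries a number $\lambda\geq1$ for which the limit
\[\hat a\coloneqq\lim_{\eps\to0}\eps^{D/\lambda-I}(a_j-a_i)\]
exists. For each path $i\to j\to k$, the vector $g\coloneqq b_k-b_j$ satisfies $g_l\hat a_l=0$ whenever $d_l\neq\lambda$, and $\gamma\coloneqq g\cdot\hat a$ is positive.
\item To each such path attach
\[z\coloneqq(\lambda\gamma)^{-D/\lambda}\hat a,\qquad z^*\coloneqq(\lambda\gamma)^{-1/\lambda}Eg,\qquad \Pi\coloneqq(I-\lambda^{-1}Dz\,g^{\mathsf T})E.\]
For $\omega\in\{0,1\}$ let $T_\omega$ be the product of the matrices $\Pi$ around cycle $\omega$, the factor with $j=2$ acting first and the factor with $j=1$ last. On that cycle let $z_\omega$ be the value of $z$ at $j=1$, and let $z^*_\omega$ be the value of $z^*$ at $j=2$. Then there is a cone $\mathcal K=\{\xi:|\xi|\leq K\xi_1\}$ such that both $T_\omega$ map $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$, the vector $z_0-z_1$ lies in that interior, and $(z_1^*-z_0^*)\cdot\xi<0$ for all $\xi\in\mathcal K\setminus\{0\}$.
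\end{enumerate}
\end{definition}

Property (i) will confine the most unstable laws to $\mathcal G$, property (ii) will determine their dwell times, and property (iii) will make their codes balanced. We note the identity
\begin{equation}\label{eq:slack}
(b_j^\nu-b_k^\nu)\cdot(a_i^\nu-a_k^\nu)=\sigma_{ik}^\nu+\sigma_{kj}^\nu-\sigma_{ij}^\nu,
\end{equation}
valid for all $i,j,k$.

\begin{lemma}
A template exists in each of the cases \textup{(I)} and \textup{(II)}.
\end{lemma}

\begin{proof}
\emph{Case (I).} For a small constant $\kappa>0$ take
\[\begin{array}{c|ccc}
j&a_j&b_j&h_j\\\hline
1&(0,-1,0)&(0,0,0)&0\\
2&(0,-2,0)&(0,-1,0)&1\\
3&(2,2,-\kappa)&(4,-2,0)&1\\
4&(-1,1,-\kappa)&(0,1,-\kappa)&0\\
5&(-2,2,\kappa)&(-4,-2,0)&1\\
6&(1,1,\kappa)&(0,1,\kappa)&0
\end{array}\]
The first two coordinates form one block, with the constants $h_j$ shown. Every other coordinate is a block with constants zero. In the first block
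\[(\sigma_{ij})=\begin{pmatrix}
0&0&1&2&1&2\\
1&0&0&4&0&4\\
1&4&0&0&16&0\\
0&2&9&0&1&0\\
1&4&16&0&0&0\\
0&2&1&0&9&0
\end{pmatrix}.\]
The off-diagonal zeros are the edges of $\mathcal G$ together with $(3,6)$, $(4,6)$, $(5,4)$ and $(6,4)$. In the third coordinate $\sigma_{ij}$ is positive when $j=4$, $i\notin\{3,4\}$ or $j=6$, $i\notin\{5,6\}$, and is zero otherwise. This proves (i).

Put $\lambda=1$ on every edge, so that $\hat a=E(a_j-a_i)$ and $\Pi=(I-\hat ag^{\mathsf T}/\gamma)E$. The remaining requirements, namely $\gamma>0$ and (iii), are open conditions, so it suffices to check them at $\kappa=0$. Around cycle $0$ the first two coordinates are as follows, the last row giving the successive images of $(1,0)$ under the matrices $\Pi$:
\[\begin{array}{c|cccc}
j&2&3&4&1\\\hline
\hat a&(0,-1)&(2,4)&(-3,-1)&(1,-2)\\
g&(4,-1)&(-4,3)&(0,-1)&(0,-1)\\
\gamma&1&4&1&2\\
\text{image}&(1,4)&(-3,-4)&(9,0)&(9,0)
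\end{array}\]
The first factor annihilates $(0,1)$, and cycle $1$ is the mirror image of cycle $0$ in the first coordinate. Thus both $T_\omega$ equal $\diag(9,0)$ on the first two coordinates and $E$ on the others. Moreover $z_0-z_1=\mathbf e_1$ and $z_1^*-z_0^*=-8\mathbf e_1$. Hence (iii) holds with $K=2$.

\emph{Case (II).} We may assume that $d_2\leq d_3$. In coordinates $2$ and $3$ put $a_j=p_j$ and $b_j=2p_j-q_j$, where
\[\begin{array}{c|cccccccc}
j&1&2&3&4&5&6&7&8\\\hline
p_j&(0,0)&(0,1)&(-1,1)&(-1,0)&(1,1)&(1,0)&(1,-1)&(0,-1)\\
q_j&(1,1)&(0,1)&(-1,0)&(0,-1)&(1,0)&(0,-1)&(0,-1)&(-1,0)
\end{array}\]
The first coordinate of $a_8$ is $\eps^{1-1/d_3}$, that of $b_5$ is $-1$, and all other first coordinates vanish. Every coordinate is its own block. In coordinates $2$ and $3$ the constant $h_j^\nu$ is the square of $a_j^\nu$, and elsewhere it is zero.

In coordinates $2$ and $3$ we have $\sigma_{ij}=c(c-q)$, where $c\in\mathbb Z$ and $q\in\{-1,0,1\}$ are the relevant entries of $p_j-p_i$ and $q_j$. This is non-negative and vanishes exactly when $c\in\{0,q\}$. By the table, this happens in both coordinates exactly when $i=j$ or $i\to j$. In the first coordinate only $\sigma_{85}=\eps^{1-1/d_3}$ can be nonzero. This proves (i).

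Each edge changes exactly one of the coordinates $l=2,3$, and we give it $\lambda=d_l$. Then $\hat a$ equals $p_j-p_i$ in these two coordinates. Its first coordinate is $-1$ on $8\to1$, is $\lim\eps^{1/d_2-1/d_3}\in\{0,1\}$ on $7\to8$, and is zero elsewhere. For the paths beginning with those two edges we have $g_1=0$. By \eqref{eq:slack}, $\gamma$ is the sum of $\sigma_{ik}$ over coordinates $2$ and $3$, which is positive. This proves (ii).

Finally $E=\mathbf e_1\mathbf e_1^{\mathsf T}$. Every $\Pi$ preserves first coordinates because $g_1\hat a_1=0$, and the last factor of $T_\omega$ equals $E$. So $T_0=T_1=E$. The first coordinate of $z_0-z_1$ is positive, and $z_1^*-z_0^*$ is a negative multiple of $\mathbf e_1$. Hence (iii) holds for large $K$.
\end{proof}

\subsection{A family of switched systems}\label{ss:family}

Fix a template. Let $\eps>0$ be small and put $\eta\coloneqq\eps^2$. For $(\theta,\delta)\in[0,1]\times[0,\sqrt\eps]$ put $\delta_0\coloneqq(1-\theta)\delta$ and $\delta_1\coloneqq\theta\delta$. Define
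\[\tilde b_3\coloneqq b_3-\delta_0\frac{a_3-a_2}{|a_3-a_2|^2},\qquad
\tilde b_5\coloneqq b_5-\delta_1\frac{a_5-a_2}{|a_5-a_2|^2},\]
and $\tilde b_j\coloneqq b_j$ for the other indices. By Definition~\ref{de:template}(i),
\begin{equation}\label{eq:cyclesum}
\sum_{i\to j\text{ in cycle }\omega}\tilde b_j\cdot(a_i-a_j)=\delta_\omega.
\end{equation}
Our matrices are
\[A_j\coloneqq Z+\eta\sum_{l=1}^3\big((Da_j)_lX_l^-+(D\tilde b_j)_lX_l^+\big)-\eta^2(\tilde b_j\cdot Da_j+\eps)I.\]
From now on the symbols $O$ and $o$ refer to the limit $\eps\to0$. They are uniform in $(\theta,\delta)$, in time and in the switching law. All statements are made for sufficiently small $\eps$, and a subscript $u$ on $a$, $b$, $\tilde b$ or $H$ denotes the corresponding convex combination.

\subsubsection{Projective coordinates}

For $x,y\in\R^n$ let $v(x)$ be the column vector $(1,\eta x)$ and let $f(y)$ be the row vector $(1,\eta y)$. Direct multiplication gives
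\begin{equation}\label{eq:H}
H_j(x,y)\coloneqq\eta^{-2}f(y)A_jv(x)=(y-\tilde b_j)\cdot D(a_j-x)-\eps+\eta\,y\cdot C_jx
\end{equation}
for some bounded matrices $C_j$. A solution of \eqref{eq:system} proportional to $v(x(t))$, and a solution of the adjoint equation $\dot f=-fA_u$ proportional to $f(y(t))$, satisfy
\begin{equation}\label{eq:xy}
\dot x=D(a_u-x)+O(\eta),\qquad \dot y=D(y-\tilde b_u)+O(\eta).
\end{equation}
The error terms are $O(\eta)$ in $C^1$ on bounded sets. The first coordinate of the former solution has logarithmic derivative $\eta^2H_u(x,0)$. We call $\int H_u(x,0)\,dt$ the \emph{gain} over the interval of integration.

Fix a large closed ball $\mathbb B\subset\R^n$ centred at $0$, independent of $\eps$. The $x$-equation in forward time and the $y$-equation in backward time preserve $\mathbb B$, and contract it at rate at least $\frac12$. So each law $u$ defined on all of $\R$ has unique solutions $x_u,y_u\colon\R\to\mathbb B$. Choose solutions $v_u,f_u$ of the system and its adjoint which are positive multiples of $v(x_u),f(y_u)$ and satisfy $f_uv_u\equiv1$.

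For a single mode $j$, denote the forward $x$-flow by $\phi_j^t$ and the backward $y$-flow by $\psi_j^t$. By variation of constants,
\begin{equation}\label{eq:flows}
\phi_j^t(x)=a_j+e^{-Dt}(x-a_j)+O(\eta),\qquad \psi_j^t(y)=\tilde b_j+e^{-Dt}(y-\tilde b_j)+O(\eta)
\end{equation}
on $[0,\infty)\times\mathbb B$, and the first derivatives of the errors are also $O(\eta)$.

Let $\mathcal S$ be the semigroup of all matrices $\Phi_u(T,0)$ with $T\geq0$.

\begin{lemma}\label{le:basic}
For fixed $\eps$ the rate $\Lambda$ is continuous in $(\theta,\delta)$, and $\mathcal S$ is bounded when $\Lambda=0$. If $u$ has period $p$, then $v_u(0)$ and $f_u(0)$ are right and left eigenvectors of $\Phi_u(p,0)$ for a simple positive eigenvalue $\mu_u$, which exceeds all other eigenvalues in modulus.
\end{lemma}

\begin{proof}
Let $M=\Phi_u(T,0)$ have top left entry $m$. Then $m>0$ and $f(0)M=mf(y)$ for some $y\in\mathbb B$. Hence for $x\in\mathbb B$,
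\begin{equation}\label{eq:cone}
Mv(x)=c\,v(x')\quad\text{with }x'\in\mathbb B\text{ and }m/2\leq c\leq2m.
\end{equation}
The vectors $v(x)$ span $\R^{1+n}$, so $\|M\|\leq C_\eps m$. Iterating \eqref{eq:cone} gives $m/2\leq e^{T\Lambda}$. Together with submultiplicativity this yields
\[e^{T\Lambda}\leq\sup_u\|\Phi_u(T,0)\|\leq2C_\eps e^{T\Lambda}.\]
This proves boundedness when $\Lambda=0$, and shows that $\Lambda$ is a uniform limit of continuous functions.

If $u$ is periodic then so are $x_u$ and $y_u$, by uniqueness, which gives the eigenvectors. The monodromy matrix induces a contraction of $\mathbb B$. The eigenvalues of its derivative at $x_u(0)$ are the ratios of the remaining eigenvalues to $\mu_u$, so these ratios have modulus less than one.
\end{proof}

\subsubsection{Two formulae for the gain}

For a law $u$ on $\R$ define
\begin{align*}
\bar x_u(t)&\coloneqq\int_{-\infty}^tDe^{-D(t-s)}a_{u(s)}\,ds,\\
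\Psi_u(t)&\coloneqq\sum_\nu d_\nu\int_{-\infty}^te^{-d_\nu(t-s)}\sum_iu_i(s)h_i^\nu\,ds,\\
\Gamma_u(t)&\coloneqq\sum_\nu d_\nu^2\int_{-\infty}^te^{-d_\nu(t-s)}\sum_{i,j}u_i(s)u_j(t)\sigma_{ij}^\nu\,ds.
\end{align*}
Then $x_u=\bar x_u+O(\eta)$, the function $\Psi_u$ is bounded, and $\Gamma_u\geq0$. Substituting $b_j^\nu\cdot(a_i^\nu-a_j^\nu)=h_i^\nu-h_j^\nu-\sigma_{ij}^\nu$ gives the first formula:
\begin{equation}\label{eq:dissipation}
\sum_ju_j\,b_j\cdot D(\bar x_u-a_j)=-\dot\Psi_u-\Gamma_u\quad\text{a.e.}
\end{equation}

For the second, note that $H_j(x,0)=-\tilde b_j\cdot\dot x-\eps+O(\eta)$ while mode $j$ is in use. Suppose that a law passes once around cycle $\omega$. Suppose also that $x=a_i+O(\eps)$ at each switch $i\to j$, and that mode $j$ is then used for time $\lambda^{-1}\log(1/\eps)+O(1)$. By \eqref{eq:cyclesum} the gain over this passage is
\begin{equation}\label{eq:G}
G_\omega+O(\eps),\qquad G_\omega\coloneqq\delta_\omega-L_\omega\,\eps\log(1/\eps),
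\end{equation}
where $L_\omega>0$ is the sum of $1/\lambda$ over the edges of the cycle.

\begin{lemma}\label{le:zeroset}
The set $\mathcal Z\coloneqq\{(\theta,\delta):\Lambda=0\}$ has a connected subset meeting both $\{\theta=0\}$ and $\{\theta=1\}$. On $\mathcal Z$ we have $G_0,G_1\leq O(\eps)$.
\end{lemma}

\begin{proof}
If $\delta=0$, then by \eqref{eq:dissipation} the gain of any law over time $T$ is at most $O(1)-\eps T/2$. By \eqref{eq:cone} this gives $\Lambda<0$.

Consider next the periodic law which follows cycle $\omega$ with dwell times $t=\lambda^{-1}\log(1/\eps)$. Definition~\ref{de:template}(ii) gives $e^{-Dt}(a_j-a_i)=O(\eps)$. By \eqref{eq:flows}, the largest value $r$ of $|x_u-a_i|$ at a switch $i\to j$ satisfies $r\leq O(\eps)+o(r)$, so \eqref{eq:G} applies. Thus $\log\mu_u=\eta^2(G_\omega+O(\eps))$. This proves the second assertion, and shows that $\Lambda>0$ when $\delta=\sqrt\eps$.

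If a continuous function on a rectangle is negative on the bottom side and positive on the top, then its zero set has a connected subset joining the other two sides. This is the one-dimensional case of Browder's continuation theorem \cite{Br}, and it completes the proof.
\end{proof}

\subsection{Extremal laws}\label{ss:extremal}

For the rest of the proof of Theorem~\ref{th:local} we assume that $(\theta,\delta)\in\mathcal Z$.

\begin{definition}
A law $u$ on $\R$ is \emph{extremal} if $f_u(t)Mv_u(s)\leq1$ for all $s,t\in\R$ and all $M\in\mathcal S$.
\end{definition}

All products of this form, for one law or for two different laws, are positive by \eqref{eq:cone}.

\begin{lemma}\label{le:extremal}
\begin{enumerate}[(i)]
\item If the system is not PAS, then it has a periodic extremal law.
\item If $u$ and $u'$ are extremal and $u$ is periodic, then for all $M,M'\in\mathcal S$ and all times $s,t,s',t'$,
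\begin{equation}\label{eq:exchange}
\big(f_{u'}(t')M'v_u(s)\big)\big(f_u(t)Mv_{u'}(s')\big)\leq1.
\end{equation}
\item Along an extremal law $H_k(x_u,y_u)\leq0$ for every $k$, with equality almost everywhere on $\{u_k>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ have period $p$. If $\mu_u=1$, then Lemma~\ref{le:basic} gives
\begin{equation}\label{eq:rankone}
\Phi_u(s+kp,t)\to v_u(s)f_u(t)\qquad(k\to\infty).
\end{equation}
If the system is not PAS, then some periodic $u$ has $\mu_u\geq1$, and hence $\mu_u=1$ since $\mathcal S$ is bounded. For $M\in\mathcal S$ the matrix $Mv_u(s)f_u(t)$ then lies in the closure of $\mathcal S$, so its spectral radius $f_u(t)Mv_u(s)$ is at most one. This proves (i).

In (ii) we have $\mu_u^{\pm1}=f_u(0)v_u(\pm p)\leq1$, so \eqref{eq:rankone} holds. Apply the extremality of $u'$ to $M'\Phi_u(s+kp,t)M$ and let $k\to\infty$.

For (iii), differentiating $f_u(t)e^{\tau A_k}v_u(t)\leq1$ at $\tau=0^+$ gives $H_k\leq0$. The function $s\mapsto f_u(t)v_u(s)$ has a maximum at $s=t$, so $H_u=0$ for almost every $t$.
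\end{proof}

\begin{proposition}\label{pr:graph}
There is $\rho=\rho(\eps)\to0$ with the following property. Every extremal law agrees almost everywhere with a piecewise constant law using one mode at a time. Its switching times are at least $1/\rho$ apart and are unbounded in both directions. Every switch follows an edge $i\to j$ of $\mathcal G$, and at that switch $|x_u-a_i|\leq\rho$ and $|y_u-b_j|\leq\rho$.
\end{proposition}

\begin{proof}
Take any sequence of extremal laws $u^{(m)}$ for parameters with $\eps\to0$. After passing to a subsequence, $u^{(m)}$ converges weak-* to a law $u$. In this proof the quantities attached to $u$ are formed with $\eps=0$. By \eqref{eq:xy}, the functions $x_{u^{(m)}}$ and $y_{u^{(m)}}$ converge locally uniformly to
\[x(t)=\bar x_u(t),\qquad y(t)=\int_t^\infty De^{-D(s-t)}b_{u(s)}\,ds.\]
Call a law \emph{elementary} if it is constantly equal to one mode, or uses a mode $i$ up to some time and a mode $j$ thereafter, where $i\to j$.

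\emph{Step 1: a law with $\Gamma=0$ a.e.\ is elementary.} For almost every pair $s<t$, such a law has $u_i(s)u_j(t)=0$ unless $i=j$ or $i\to j$. Any two modes used on sets of positive measure are therefore adjacent. Since $\mathcal G$ has no triangles, there are at most two such modes. Since it has no opposite edges, one is used entirely before the other.

\emph{Step 2: the limit $u$ is elementary.} Extremality says that $f(t)Mv(s)\leq f(t)\Phi(t,s)v(s)$ along each $u^{(m)}$. Take logarithms, divide by $\eta^2$, and pass to the limit using \eqref{eq:dissipation}. For $s\leq t$ and any law $u'$ on $[0,T]$ we obtain
\begin{equation}\label{eq:compare}
\int_0^T\sum_ju_j'\,b_j\cdot D(x'-a_j)+y(t)\cdot\big(x'(T)-x(t)\big)\leq\Psi_u(s)-\Psi_u(t)-\int_s^t\Gamma_u,
\end{equation}
where $\dot x'=D(a_{u'}-x')$ and $x'(0)=x(s)$. The choice $T=0$ shows that $\int_\R\Gamma_u<\infty$.

The integral of $\Gamma$ over a compact interval is weak-* continuous in the law. So by Step 1 the translates of $u$ towards $+\infty$ accumulate only on elementary laws. The set of accumulation points is closed and translation invariant, and hence contains a constant mode $j$. Similarly the translates towards $-\infty$ accumulate on a constant mode $i$. Let $s\to-\infty$ and $t\to\infty$ along the corresponding sequences, and write $h_k=\sum_\nu h_k^\nu$. Then \eqref{eq:compare} becomes
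\[\int_0^T\sum_ku_k'\,b_k\cdot D(x'-a_k)+b_j\cdot\big(x'(T)-a_j\big)\leq h_i-h_j-\int_\R\Gamma_u,\qquad x'(0)=a_i.\]
Let $u'$ follow a path from $i$ to $j$ in $\mathcal G$, with dwell times tending to infinity. An edge $k\to k'$ contributes $b_{k'}\cdot(a_k-a_{k'})=h_k-h_{k'}$ in the limit, so the left side tends to $h_i-h_j$. Thus $\Gamma_u=0$ a.e., and $u$ is elementary.

\emph{Step 3: the approximating laws.} Translate so that $u$ switches from $i$ to $j$ at time $0$, allowing $i=j$. Let $c$ be the mode in use at time $t$, and put $r_\nu=e^{-d_\nu|t|}$. The formulae for $x$ and $y$, with \eqref{eq:slack}, show that $H_k$ along $u^{(m)}$ converges locally uniformly to
\[-\sum_\nu d_\nu\big(r_\nu(\sigma^\nu_{ik}+\sigma^\nu_{kj})+(1-r_\nu)(\sigma^\nu_{ck}+\sigma^\nu_{kc})\big).\]
This is negative for $k\notin\{i,j\}$, and also for $k\neq c$ when $t\neq0$. Fix a compact interval with $0$ in its interior. By Lemma~\ref{le:extremal}(iii), for large $m$ the law $u^{(m)}$ uses only $i$ and $j$ there, and agrees with $u$ outside any prescribed neighbourhood of $0$.

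Suppose that $i\neq j$. Near time $0$ the point $(x,y)$ is close to $(a_i,b_j)$. So along $u^{(m)}$ the velocities $\dot x$ and $\dot y$ are close to $u_j^{(m)}D(a_j-a_i)$ and $u_i^{(m)}D(b_j-b_i)$. By \eqref{eq:H}, the time derivative of $H_j-H_i$ is then close to
\[(b_j-b_i)\cdot D^2(a_j-a_i)=\sum_\nu d_\nu^2\sigma_{ji}^\nu>0.\]
Mode $i$ can be used only where $H_j-H_i\leq0$, and mode $j$ only where $H_j-H_i\geq0$. Hence $u^{(m)}$ switches exactly once in our interval, at a time tending to $0$.

Translates of extremal laws are extremal and the original sequence was arbitrary, so this proves every assertion except the unboundedness of the switching times. If an extremal law used a single mode $j$ on a half-line, then on that half-line either $x_u=a_j+O(\eta)$ or $y_u=\tilde b_j+O(\eta)$. This would give $H_j=-\eps+O(\eta)<0$, contrary to Lemma~\ref{le:extremal}(iii).
\end{proof}

We enlarge $\rho$ if necessary so that $\rho\geq1/\log(1/\eps)$. Cutting an extremal law at its switches $1\to2$ divides it into passages around cycle $0$ or cycle $1$. The resulting bi-infinite binary sequence is its \emph{itinerary}.

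\subsection{Balanced itineraries}\label{ss:balance}

We first describe one interval between switches. We take as data the value of $x$ at its beginning and the value of $y$ at its end, since these are the directions in which the two equations contract.

\begin{lemma}\label{le:leg}
There is a constant $C_0$ such that the following holds for the balls $U_i\coloneqq\{|x-a_i|\leq C_0\eps\}$ and $U_i^*\coloneqq\{|y-b_i|\leq\rho\}$. Let $i\to j\to k$ be a path, and put $\tau\coloneqq\lambda^{-1}\log(\lambda\gamma/\eps)$.
\begin{enumerate}[(i)]
\item For $(x,y)\in U_i\times U_k^*$ the equation $H_j(\phi_j^t(x),y)=0$ has a unique solution $t\in[\tau-1,\tau+1]$, which depends smoothly on $(x,y)$. The points $x^+\coloneqq\phi_j^t(x)$ and $y^-\coloneqq\psi_j^t(y)$ lie in $U_j$ and $U_j^*$, and
\begin{gather}
x^+=a_j-\eps(z+o(1)),\qquad y^-=\tilde b_j+\eps^{1/\lambda}(z^*+o(1)),\label{eq:values}\\
\frac{\partial x^+}{\partial x}=e^{-\tau}(\Pi+o(1)),\quad
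\frac{\partial x^+}{\partial y}=O(\eps),\quad
\frac{\partial y^-}{\partial x}=o(1/\eps),\quad
\frac{\partial y^-}{\partial y}=o(1).\label{eq:derivatives}
\end{gather}
\item Suppose that an extremal law uses $i,j,k$ in succession. Then $x_u$ at the first of these switches lies in $U_i$, $y_u$ at the second lies in $U_k^*$, and the time between the switches is the solution in \textup{(i)}.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with extremal laws. For $t\geq1/\rho$ we claim that
\begin{equation}\label{eq:remainder}
\begin{aligned}
|e^{-Dt}(a_j-a_i)|&=O(e^{-\lambda t}+\eps),\\
g\cdot De^{-Dt}(a_j-a_i)&=\lambda\gamma e^{-\lambda t}+o(e^{-\lambda t}+\eps).
\end{aligned}
\end{equation}
Coordinates with $d_l=\lambda$ give the main term, and those with $d_l>\lambda$ contribute $o(e^{-\lambda t})$. If $d_l<\lambda$, then the $l$th coordinate of $e^{-Dt}(a_j-a_i)$ is $\hat a_l+o(1)$ times
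\[(e^{-\lambda t})^{d_l/\lambda}\eps^{1-d_l/\lambda}\leq e^{-\lambda t}+\eps,\]
and $g_l\hat a_l=0$. This proves the claim.

Given an extremal law, let $r$ be the supremum of $|x_u-a_i|$ over all of its switches $i\to j$. Suppose that mode $j$ is used for time $t$. At the end of that time $H_j=0$ and $y_u-\tilde b_j=g+o(1)$, while \eqref{eq:flows} gives
\[a_j-x_u=e^{-Dt}(a_j-a_i)+o(r)+O(\eta).\]
By \eqref{eq:H} and \eqref{eq:remainder} we obtain $\lambda\gamma e^{-\lambda t}=\eps+o(\eps+r)$, and then $|a_j-x_u|\leq O(\eps)+o(r)$. Taking the supremum gives $r=O(\eps)$, and consequently $t=\tau+o(1)$. Choose $C_0$ larger than the implied bound on $r/\eps$ and larger than every $|z|$. Then (ii) will follow from (i).

For (i), put $F(t,x,y)\coloneqq H_j(\phi_j^t(x),y)$. When $|t-\tau|\leq1$ we have
\[a_j-\phi_j^t(x)=\eps\big(e^{-D(t-\tau)}z+o(1)\big),\qquad e^{-Dt}=e^{-t}(E+o(1)).\]
Definition~\ref{de:template}(ii) now gives
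\[F=\eps\big(e^{-\lambda(t-\tau)}-1+o(1)\big),\qquad \partial_tF=-\eps\big(\lambda e^{-\lambda(t-\tau)}+o(1)\big).\]
So there is a unique zero, it is smooth in $(x,y)$, and it equals $\tau+o(1)$. Since $\eta=o(\eps)$ and $\eps=O(e^{-\tau})$, equation \eqref{eq:values} follows from \eqref{eq:flows}. In particular $x^+\in U_j$ and $y^-\in U_j^*$.

At this zero $\nabla_xF=-e^{-\tau}(Eg+o(1))$ and $\nabla_yF=O(\eps)$. Therefore
\[\nabla_xt=-\frac{e^{-\tau}}{\lambda\eps}(Eg+o(1)),\qquad \nabla_yt=O(1).\]
Also $\partial_t\phi_j^t(x)=\eps(Dz+o(1))$ and $\partial_t\psi_j^t(y)=O(e^{-\tau})$. The chain rule gives \eqref{eq:derivatives}.
\end{proof}

\begin{proposition}\label{pr:balance}
Let $u^0,u^1$ be extremal laws, not necessarily distinct, at least one of which is periodic. There is no binary word $w$ such that $0w0$ occurs in the itinerary of $u^0$ and $1w1$ occurs in the itinerary of $u^1$.
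\end{proposition}

\begin{proof}
The word $w$, which may be empty, determines a path $j_0\to j_1\to\cdots\to j_{L+1}$ whose first and last edges are $1\to2$. All estimates below are uniform in $w$.

\emph{Step 1: a boundary value problem.} Given $x_0\in U_1$ and $y_L\in U_2^*$, we seek $x_k\in U_{j_k}$ and $y_k\in U^*_{j_{k+1}}$ such that
\begin{equation}\label{eq:chain}
x_k=x^+(x_{k-1},y_k),\qquad y_{k-1}=y^-(x_{k-1},y_k)\qquad(1\leq k\leq L),
\end{equation}
where the maps are those of Lemma~\ref{le:leg} for $j_{k-1}\to j_k\to j_{k+1}$. By \eqref{eq:derivatives}, the right sides define a contraction for the norm $\max_k\max(|x_k|/\eps,C_1|y_k|)$ when $C_1$ is a large constant. So \eqref{eq:chain} has a unique solution, and it is smooth in $(x_0,y_L)$. Let $t_1,\ldots,t_L$ be the associated dwell times, and define
\begin{align*}
M(x_0,y_L)&\coloneqq e^{t_LA_{j_L}}\cdots e^{t_1A_{j_1}}\in\mathcal S,\\
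W(x_0,y_L)&\coloneqq\eta^{-2}\log\big(f(y_L)M(x_0,y_L)v(x_0)\big).
\end{align*}
The partial derivative of the last expression with respect to $t_k$ is a multiple of $H_{j_k}(x_k,y_k)=0$. Hence $\nabla_{y_L}W=x_L/(1+\eta^2y_L\cdot x_L)$, and
\begin{equation}\label{eq:mixed}
\frac{\partial}{\partial x_0}\nabla_{y_L}W=(I+o(1))\frac{\partial x_L}{\partial x_0}.
\end{equation}

\emph{Step 2: the derivative of $x_L$.} Varying $x_0$ with $y_L$ fixed, the variations $\xi_k,\zeta_k$ of $x_k,y_k$ satisfy
\[\xi_k=P_k\xi_{k-1}+Q_k\zeta_k,\qquad \zeta_{k-1}=R_k\xi_{k-1}+S_k\zeta_k,\qquad \zeta_L=0,\]
where $P_k,Q_k,R_k,S_k$ are the four matrices in \eqref{eq:derivatives}. Let $\beta=o(1)$ be a common bound for $\|P_k\|$, $\eps\|R_k\|$ and $\|S_k\|$. We claim that $\zeta_k=K_k\xi_k$ with $\eps\|K_k\|\leq2\beta$. This holds for $k=L$ with $K_L=0$. If it holds for $k$, then $\|Q_kK_k\|=O(\beta)$ and
\[\xi_k=(I-Q_kK_k)^{-1}P_k\xi_{k-1}.\]
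We may therefore take $K_{k-1}=R_k+S_kK_k(I-Q_kK_k)^{-1}P_k$, which satisfies $\eps\|K_{k-1}\|\leq\beta+4\beta^3\leq2\beta$.

It follows that $\xi_k=e^{-\tau_k}(\Pi_k+o(1))\xi_{k-1}$. Grouping factors by cycles, $\partial x_L/\partial x_0$ is a positive multiple of a product of matrices $T_\omega+o(1)$, one for each letter of $w$. By Definition~\ref{de:template}(iii), each of these maps $\mathcal K\setminus\{0\}$ into itself, and so does their product.

\emph{Step 3: exchanging the two futures.} Suppose that $\omega w\omega$ occurs in the itinerary of $u^\omega$ for $\omega=0,1$. Let $x^\omega$ be the value of $x_{u^\omega}$ at the beginning of this copy of $w$, and let $y^\omega$ be the value of $y_{u^\omega}$ at its end. By Lemma~\ref{le:leg}(ii) and uniqueness in Step 1, the transition matrix of $u^\omega$ between these times is $M(x^\omega,y^\omega)$. Apply \eqref{eq:exchange} to $M(x^1,y^0)$ and $M(x^0,y^1)$. Since $f_{u^\omega}v_{u^\omega}\equiv1$, the normalising scalars cancel, leaving
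\begin{equation}\label{eq:monge}
W(x^1,y^1)+W(x^0,y^0)-W(x^1,y^0)-W(x^0,y^1)\geq0.
\end{equation}
On the other hand, \eqref{eq:values} applied to the intervals just before and just after $w$ gives
\[x^1-x^0=\eps(z_0-z_1+o(1)),\qquad y^1-y^0=\eps^{1/\lambda}(z_1^*-z_0^*+o(1)),\]
where $\lambda$ belongs to the edge $1\to2$. By \eqref{eq:mixed}, the left side of \eqref{eq:monge} is the average of
\[(y^1-y^0)\cdot(I+o(1))\frac{\partial x_L}{\partial x_0}(x^1-x^0)\]
over the product of the segments $[x^0,x^1]$ and $[y^0,y^1]$. This is everywhere negative, by Step 2 and Definition~\ref{de:template}(iii). We have reached a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:local}}

A set of binary words is \emph{balanced} if, in any two of its words of equal length, the numbers of ones differ by at most one. A set closed under taking subwords (blocks of consecutive letters) is unbalanced if and only if it contains both $0w0$ and $1w1$ for some $w$: see \cite[Proposition 2.1.3]{Lo}.

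Fix a small $\eps$. Every parameter in $\mathcal Z$ gives a system which is Lyapunov stable and not GUES. Suppose for a contradiction that none of these systems is PAS. By Lemma~\ref{le:extremal}(i), each then has a periodic extremal law. By Proposition~\ref{pr:balance}, the subwords of the itineraries of all periodic extremal laws for a given parameter form a balanced set. These itineraries therefore share one frequency of ones. This defines a function
\[\varphi\colon\mathcal Z\to\mathbb Q\cap[0,1].\]

We claim that $\varphi$ is continuous. Let $\pi_k\to\pi$ in $\mathcal Z$, and choose periodic extremal laws $u^{(k)}$ and $u$ for these parameters, each switching from $1$ to $2$ at time zero. By Lemma~\ref{le:leg}, all dwell times lie in a fixed compact subset of $(0,\infty)$. Any subsequence therefore has a further subsequence along which the itineraries and switching times converge, say to those of a law $u'$. The inequalities defining extremality pass to the limit, so $u'$ is extremal for $\pi$.

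The itinerary of $u'$ is balanced, being a limit of balanced itineraries. Proposition~\ref{pr:balance} then shows that its subwords and those of the itinerary of $u$ together form a balanced set. Let $c$ be the number of ones in the first $m$ letters of the itinerary of $u'$. Averaging over subwords of length $m$ gives $|c-m\varphi(\pi)|\leq1$, and likewise $|c-m\varphi(\pi_k)|\leq1$ for large $k$ in the subsequence. Thus $|\varphi(\pi_k)-\varphi(\pi)|\leq2/m$ eventually, which proves the claim.

The gain of a periodic extremal law over one period is zero. By Lemma~\ref{le:leg}, formula \eqref{eq:G} applies to each of its letters, so
\[(1-\varphi)G_0+\varphi G_1=O(\eps).\]
When $\theta=0$ we have $G_1=-L_1\eps\log(1/\eps)$, while $G_0\leq O(\eps)$ by Lemma~\ref{le:zeroset}. Hence $\varphi=O(1/\log(1/\eps))<\frac12$. In the same way $\varphi>\frac12$ when $\theta=1$. So $\varphi$ is continuous, rational-valued and non-constant on the connected set given by Lemma~\ref{le:zeroset}, which is impossible.

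Some parameter in $\mathcal Z$ therefore gives a PAS system. The coefficients of $A_j-Z$ are $O(\eps^2)$, and the theorem is proved. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{ss:main}

We return to the notation of \S\ref{ss:defs}.

\subsubsection{Flag manifolds of small dimension}

Let $V$ be a composition factor with highest weight $\chi$, and let $k$ be the dimension of its highest weight space. Let $v_0\in\bigwedge^kV$ be a unit vector representing that space. For a positive root $\alpha$ and a nonzero $X\in\g_\alpha$ we have $Xv_0=0$, so
\[|X^{\mathsf T}v_0|^2=\langle[X,X^{\mathsf T}]v_0,v_0\rangle.\]
This is a positive multiple of $\langle\alpha,\chi\rangle$, because $[X,X^{\mathsf T}]$ is a positive multiple of the element of $\mathfrak a$ dual to $\alpha$. The tangent space $\mathcal T\coloneqq\bigoplus_{\alpha>0}\g_{-\alpha}v_0$ to the flag manifold therefore has dimension
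\begin{equation}\label{eq:dim}
\sum_{\alpha>0,\ \langle\alpha,\chi\rangle>0}\dim\g_\alpha.
\end{equation}

Let $\s_\chi$ be the sum of the simple ideals of $\s$ on which $\chi$ is nonzero. Each of them has a simple root not orthogonal to $\chi$, and every positive root involving that simple root contributes to \eqref{eq:dim}. An ideal of real rank at least three thus contributes at least three. In rank two at most one line of roots is orthogonal to $\chi$, so the contribution is at least three unless the root system has type $A_2$, the multiplicities are one and $\chi$ lies on a wall. In rank one the contribution is one less than the dimension of the symmetric space. By the classification of simple real Lie algebras \cite{Kn}, the flag manifolds of dimension at most two are exactly the following:
\[\begin{array}{c|ccccc}
\s_\chi&0&\SL_2(\R)&\SL_2(\C)&\SL_3(\R)&\SL_2(\R)\oplus\SL_2(\R)\\\hline
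\text{flag manifold}&\text{point}&S^1&S^2&\R\mathrm{P}^2&S^1\times S^1
\end{array}\]
In the case of $\SL_3(\R)$, the restriction of $\chi$ to $\mathfrak a$ must be a multiple of the highest weight of $\R^3$ or of its dual.

\subsubsection{Sufficiency}

We use the results of \cite[\S3.4 and \S3.5]{BM}: a PAS system defined by finitely many real matrices of size at most three, or by finitely many complex $2\times2$ matrices, is GUES.

Suppose that every exposed factor belongs to one of the first four cases in the table, and let $\A$ be a PAS tuple in $\g$. On a dense subset of $\mathcal C$, and hence on $\overline{\mathcal C}$, the maximum of the $\chi_m$ is attained by an exposed factor. By \eqref{eq:cartan} it suffices to prove GUES on each exposed factor $V$.

If $\s_\chi\neq0$, then on $\mathfrak a$ the weight $\chi$ is $c$ times the highest weight of a representation $\pi$ of $\s_\chi$ on $\R^2$, $\C^2$ or $\R^3$, where $c>0$. If $\s_\chi=0$, take $c=1$ and let $\pi$ be the zero representation on $\R$. Let $A_j'$ and $A_j''$ be the components of $A_j$ in $\s_\chi$ and $\mathfrak z$, and put
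\[B_j\coloneqq\pi(A_j')+c^{-1}\chi(A_j'')I.\]
By \eqref{eq:cartan}, for every law the norm of the transition matrix on $V$ is the $c$th power of the norm of the transition matrix of $(B_j)$. So $(B_j)$ is PAS, hence GUES, and the system on $V$ is GUES.

\subsubsection{Necessity}

Let $V$ be an exposed factor outside the first four cases, and choose $Z\in\mathcal C$ as in the definition. Subtracting a multiple of $I$, we arrange that $\chi(Z)=0$. Then $\chi_m(Z)<0$ whenever $\chi_m\neq\chi$.

\emph{Case 1: $\dim\mathcal T\geq3$.} Let $U\subseteq\bigwedge^kV$ be the submodule generated by $v_0$. It is spanned by $v_0$ and the vectors $X_1^{\mathsf T}\cdots X_q^{\mathsf T}v_0$, where $X_i\in\g_{\alpha_i}$ and $\alpha_i>0$. On $U$ the element $Z$ is symmetric. It annihilates $v_0$ and multiplies each of the latter vectors by $-\sum_i\alpha_i(Z)<0$. If such a vector is nonzero and $q>1$, then $X_q^{\mathsf T}v_0$ is a nonzero vector with a strictly larger eigenvalue. Thus the top eigenspace of $Z$ on $v_0^\perp$ is contained in $\mathcal T$. Rescale $Z$ so that its eigenvalue there is $-1$.

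Choose an orthonormal eigenbasis $v_0,\mathbf e_1,\ldots,\mathbf e_n$ of $U$ with $\mathbf e_1,\mathbf e_2,\mathbf e_3\in\mathcal T$. Take $\mathbf e_1$ in the eigenspace for $-1$, and also $\mathbf e_2$ if that eigenspace has dimension at least two. For $l=1,2,3$ write $\mathbf e_l=(X_l^+)^{\mathsf T}v_0$ with $X_l^+\in\bigoplus_{\alpha>0}\g_\alpha$, and put $X_l^-=(X_l^+)^{\mathsf T}$. Since $X_l^+v_0=0$, the actions of $Z$ and $X_l^\pm$ on $U$ satisfy the hypotheses of Theorem~\ref{th:local}. The element $I\in\g$ acts on $U$ as $kI$.

We obtain six or eight elements of $\g$, arbitrarily close to $Z$, whose system on $U$ is Lyapunov stable and PAS but not GUES. The highest weight of $U$ is $k\chi$, so $\|\Phi|_U\|=\|\Phi|_{V_m}\|^k$ whenever $\chi_m=\chi$. The same three properties therefore hold on those factors. On every other factor $Z$ has negative definite symmetric part, so all nearby systems are GUES. The whole system is thus PAS and not GUES.

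\emph{Case 2: the flag manifold is a torus.} Here we adapt the construction of Morris. By \cite[Theorem 2]{Mo} there are Hurwitz matrices $B_0,B_1\in M_2(\R)$ and $T>0$ with the following properties. Their switched system is Lyapunov stable and has a nonzero periodic trajectory. Along any law with a period outside $T\mathbb Z$, all trajectories tend to zero. The pairs given in \cite[\S4 and Appendix A]{Mo} have equal traces, so after rescaling time we may write $B_i=S_i-I$ with $S_i\in\SL_2(\R)$.

Let $J_1,J_2\in\mathfrak a$ correspond to $\diag(1,-1)$ in the two ideals of $\s_\chi$. Write $Z=Z'+c_1J_1+c_2J_2$, where $c_1,c_2>0$ and $Z'$ commutes with $\s_\chi$. By perturbing the original choice of $Z$ we may assume that $c_1/c_2$ is irrational. Consider the four elements
\[Z'+(c_1S_i\oplus c_2S_j),\qquad i,j\in\{0,1\}.\]
A law $(u_{ij})$ has two marginal laws. Let $\Theta_1(t)$ and $\Theta_2(t)$ be their transition matrices for $(c_1B_0,c_1B_1)$ and $(c_2B_0,c_2B_1)$ respectively. By \eqref{eq:cartan},
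\[\|\Phi_u(t,0)|_{V_m}\|=e^{t\chi_m(Z)}\|\Theta_1(t)\|^{\chi_m(J_1)}\|\Theta_2(t)\|^{\chi_m(J_2)}.\]
Both $\Theta_i$ are bounded and the exponents $\chi_m(J_i)$ are non-negative, so this tends to zero if $\chi_m\neq\chi$. If $\chi_m=\chi$, then both exponents are positive. For a law of period $p$, the numbers $c_1p$ and $c_2p$ cannot both lie in $T\mathbb Z$, so one of the $\Theta_i$ tends to zero. The system is therefore PAS. It is not GUES, because the two marginals can be chosen independently so that both norms $\|\Theta_i(t)\|$ stay bounded away from zero. \qed

\section{Applications}\label{se:app}

\subsection{Complex and quaternionic systems}

\begin{corollary}\label{co:assoc}
A unital associative subalgebra of $M_d(\R)$ has the finiteness property if and only if each of its simple quotients is one of
\[\R,\quad\C,\quad\HH,\quad M_2(\R),\quad M_3(\R),\quad M_2(\C).\]
Moreover, each of $M_3(\C)$ and $M_2(\HH)$ contains six matrices whose switched system is Lyapunov stable and PAS but not GUES.
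\end{corollary}

\begin{proof}
The composition factors are the modules $\mathbb F^k$ of the simple quotients $M_k(\mathbb F)$, where $\mathbb F$ is $\R$, $\C$ or $\HH$. Their flag manifolds are the projective spaces $\mathbb F\mathrm{P}^{k-1}$. Each factor is exposed, as one sees by adding a large multiple of the corresponding central idempotent to an element of $\mathcal C$. Now apply Theorem~\ref{th:main}.

The algebras $M_3(\C)$ and $M_2(\HH)$ act irreducibly, and all their root spaces have dimension at least two. So Case 1 of \S\ref{ss:main} uses case (I) of Theorem~\ref{th:local}, which gives the last assertion.
\end{proof}

The classical algebras, with the identity adjoined, can be read off in the same way. For $k\geq2$ the Lorentz algebra $\mathfrak{so}(k,1)$ has flag manifold $S^{k-1}$, so it has the finiteness property exactly when $k\leq3$. The property fails for $\mathfrak{su}(2,1)$ on $\C^3$ and for $\mathfrak{sp}_4(\R)$ on $\R^4$, whose flag manifolds are $S^3$ and $\R\mathrm{P}^3$.

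\subsection{Singular values in three real dimensions}

Let $\alpha_1\geq\alpha_2\geq\alpha_3$ denote the singular values of a $3\times3$ matrix. The theorem of Bochi and Morris says that periodic laws detect uniform exponential decay of $\alpha_1$. Applied to the exterior square, it says the same of $\alpha_1\alpha_2$. No rational interpolation between these two statements holds.

\begin{corollary}
Let $s\in(0,1)$ be rational. There is a tuple of at most eight real $3\times3$ matrices for which $(\alpha_1\alpha_2^s)(\Phi_u(t,0))$ tends to zero for every periodic law $u$, but does not decay exponentially uniformly in $u$.
\end{corollary}

\begin{proof}
Write $s=p/q$ with positive integers $p,q$. Let $\pi$ be the irreducible representation of $\SL_3(\R)$ with highest weight $\diag(y_1,y_2,y_3)\mapsto qy_1+py_2$. Since $q>p>0$, its flag manifold has dimension three. Theorem~\ref{th:main} gives a tuple $A_j=\pi(S_j)+c_jI$ which is PAS but not GUES. By \eqref{eq:cartan}, the norm of its transition matrix equals $\alpha_1^q\alpha_2^p$ evaluated at the transition matrix of the tuple $S_j+\frac{c_j}{p+q}I$.
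\end{proof}

\begin{remark}
Exposure cannot be omitted from Theorem~\ref{th:main}. Let $\SL_3(\R)$ act on the direct sum of its adjoint representation and $\operatorname{Sym}^k\R^3$, and adjoin the identity. The highest weights are $2y_1+y_2$ and $ky_1$. The adjoint factor, whose flag manifold has dimension three, is exposed exactly when $k\leq2$. So the finiteness property fails for $k\leq2$ and holds for $k\geq3$.
\end{remark}

\subsection{Criteria depending only on commutation relations}

The following is the counterpart for periodic laws of the criterion of Agrachev and Liberzon \cite{AL}.

\begin{corollary}
Let $\mathfrak h$ be a finite-dimensional real Lie algebra, and let $\s$ be the sum of the noncompact simple ideals of its Levi factor. The algebra $\pi(\mathfrak h)+\R I$ has the finiteness property for every finite-dimensional real representation $\pi$ if and only if $\s$ is $0$, $\SL_2(\R)$ or $\SL_2(\C)$.
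\end{corollary}

\begin{proof}
In the three listed cases every flag manifold is a point, $S^1$ or $S^2$. Otherwise take an irreducible representation of the quotient $\s$ whose highest weight is orthogonal to no root. One example is generated by the top exterior power of $\bigoplus_{\alpha>0}\g_\alpha$ inside the exterior algebra of $\s$. By the table in \S\ref{ss:main}, its flag manifold is a torus or has dimension at least three.
\end{proof}

\section{Generalisations and directions for future work}\label{se:future}

The templates in \S\ref{ss:templates} are explicit, but the final matrices are not. The threshold for $\eps$ comes from a compactness argument, and the parameters $(\theta,\delta)$ come from a connectedness argument. It would be interesting to have a specific counterexample in $M_3(\C)$, comparable to the discrete-time example of \cite{HMST}.

We have also not shown that six or eight matrices are needed. Our construction uses different modes to mark the two cycles, and it gives no information about pairs.

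\begin{question}
If a Lie algebra $\g\subseteq M_d(\R)$ containing $I$ lacks the finiteness property, must it contain a pair of matrices whose switched system is PAS but not GUES?
\end{question}

\end{document}
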